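\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathbb K}
\newcommand{\G}{\mathbb G}
\newcommand{\D}{\mathbb D}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}

\title{Stochastic Evolution Equations of Jump Type with Random Energy Spaces: Well-Posedness under a Pathwise Energy Inequality and Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider equations with Wiener and Poisson noise in a Hilbert space whose linear part is an adapted random evolution family. In place of a bounded coercive operator on a fixed Gelfand triple, we assume a pathwise energy inequality, c\`adl\`ag orbits and a strong continuity condition on the diagonal. The energy space may depend on time and chance in a merely measurable way. First, we construct the anticipating stochastic convolution and prove existence and uniqueness of mild solutions, for coefficients that are Lipschitz in the energy norm and satisfy a strict joint monotonicity condition. The energy inequality cannot be replaced by the bound $1+\eps$ on the family. Second, for convex control sets, differentiable coefficients with bounded derivatives and square integrable data, we obtain a maximum principle and, in the convex case, a verification theorem. Third, we apply the results to super-parabolic equations with gradient noise on an arbitrary adapted open subset of space-time.
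\end{abstract}

\section{Introduction}

This paper concerns the stochastic evolution equation (SEE)
\begin{equation}\label{see}
\left\{\begin{aligned}
dX&=[A(t)X+\Lambda(t)^*b(t,\Lambda X)]\,dt+g(t,\Lambda X)\,dW+\int_E\sigma(t,e,\Lambda X)\,\tilde\mu(de,dt),\\
X(0)&=\xi,\qquad t\in[0,T],
\end{aligned}\right.
\end{equation}
in a Hilbert space $H$. Here $\Lambda(t)x=(x,D(t)x)$, where $D(t,\omega)$ is a closed operator with a random domain $V(t,\omega)\subset H$. A model is the gradient on $H^1_0$ of a randomly moving set. The operator $A$ enters only through the solution operators $S(t,s,\omega)$ of $x'=A(t,\omega)x$. Our main hypothesis is the pathwise energy inequality
\begin{equation}\label{energy}
|S(t,s)x|^2+\int_s^t|D(r)S(r,s)x|^2dr\le |x|^2+\int_s^t\lambda(r)|S(r,s)x|^2dr .
\end{equation}

Tang and Meng \cite[Theorem 3.1]{TM} proved well-posedness when $A(t,\omega)$ is uniformly bounded and coercive on one fixed triple $V\subset H\subset V^*$ and the nonlinear terms are Lipschitz on $H$. They deduced a maximum principle and a verification theorem; see \cite{LW} for a recent version with delay. The variational method \cite{KR,G} now allows locally monotone, fully locally monotone and critical nonlinearities \cite{BLZ,RSZ,KM,BGV}. All these results keep a fixed space $V$ and coercivity on it. The moving domains in \cite{PWZZ,RZ} are pulled back to a fixed domain by regular changes of variables.

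Without a fixed triple one turns to the mild formulation. The difficulty is that $S(t,s)$ is only $\mathscr F_t$-measurable, so $\int_0^tS(t,s)g(s)\,dW(s)$ is not an It\^o integral. Le\'on and Nualart \cite{LN} handle this under Malliavin differentiability of $S$, and Pronk and Veraar \cite{PV} under the Acquistapace--Terreni conditions, which include H\"older continuity in time. The closest result is that of van Neerven and Veraar \cite[Section 6]{NV}. They prove a maximal inequality for adapted contraction families, under an additional differentiability hypothesis on $s\mapsto S(t,s)y$ for $y$ in a fixed subspace.

We show that under \eqref{energy} none of these additional structures is needed. For adapted families with the continuity properties of Assumption \ref{aS}, we construct the stochastic convolution (Theorem \ref{conv}) and solve \eqref{see} uniquely (Theorem \ref{main}). The coefficients must be Lipschitz in the energy norm and may jointly consume any fixed fraction $\kappa<1$ of the dissipation. The theorem covers:
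\begin{itemize}
\item the theorem of Tang and Meng, with their notion of solution (Corollary \ref{old});
\item every adapted strongly continuous family of contractions, with coefficients Lipschitz on $H$ (take $V(t)=H$ and $D=0$);
\item Lipschitz, super-parabolic quasilinear equations on any adapted open subset of space-time, for example $\{z_1>W(t)\}$, where $W$ also drives the equation (Theorem \ref{appl}).
\end{itemize}
The improvement concerns the linear part and the underlying spaces. We do not recover the superlinear nonlinearities of \cite{BLZ,RSZ,KM,BGV}, nor the Banach space or noncontractive results of \cite{LN,PV,NV}.

The key observation is that \eqref{energy} forces the Gram matrix of finitely many orbits to decrease in the matrix order, up to an absolutely continuous term. This matrix therefore has finite variation, even when the orbits are not semimartingales, and scalar It\^o calculus applies to it. The other tools have known origins. Riemann sum approximations of convolutions were used in \cite{Ko,NV}, and an It\^o-type inequality for deterministic families is in \cite{Z}. Working along orbits is related to the dilation and moving frame methods \cite{HS,FTT}. Conditions like $\kappa<1$ for unbounded noise operators are classical \cite{DZ}. We take the parameter extension method and the plan of the control part from \cite{TM}, convex variation from \cite{B}, and transposition solutions from \cite{LZ}.

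Section 2 constructs the convolution. Section 3 proves the main theorem and discusses its sharpness. Sections 4--7 treat the control problem, and Section 8 contains the application.

\section{Notations and It\^o Inequality for Random Evolution Families}

Let $(\Omega,\mathscr F,\{\mathscr F_t\},P)$ satisfy the usual conditions. All Hilbert spaces are real and separable, with norm $|\cdot|$ and inner product $(\cdot,\cdot)$. Relative to $\{\mathscr F_t\}$, let $W$ be a cylindrical Wiener process on a Hilbert space $U_0$, and let $\mu$ be a Poisson random measure on a countably generated $\sigma$-finite space $(E,\nu)$. Put $\tilde\mu=\mu-\nu(de)dt$. Given Hilbert spaces $H$ and $K$, set
\[
\K=H\times K,\qquad \G=\mathscr L_2(U_0,H)\times L^2(E,\nu;H),\qquad \D=\K\times\G .
\]
Let $\iota:\K\to H$ be the first coordinate, so that $\iota^*h=(h,0)$. Bounded operators on $H$ act on $\G$ by composition. For a Hilbert space $\mathbb X$, let $M^0(\mathbb X)$ consist of the progressive $\mathbb X$-valued processes $f$ with $\int_0^T|f|^2dt<\infty$ a.s., with convergence in probability in $L^2(0,T;\mathbb X)$. Let $M^2(\mathbb X)$ be the subspace where $\E\int_0^T|f|^2dt<\infty$.

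In stochastic integrals we always use predictable $dt\otimes P$-versions. For $G=(g,\sigma)\in M^0(\G)$ write
\[
M_G(t)=\int_0^tg\,dW+\int_0^t\!\!\int_E\sigma\,\tilde\mu(de,ds),\qquad
[M_G](t)=\int_0^t|g|^2ds+\int_0^t\!\!\int_E|\sigma|^2\mu(de,ds).
\]
The compensator of $[M_G]$ is $\int_0^\cdot|G|^2ds$. Stochastic integrals are local: they are a.s. constant on an interval, on the event that the integrand vanishes a.e. there.

\begin{ass}\label{aV}
For each $(t,\omega)$, $D(t):V(t)\subset H\to K$ is a closed linear operator, not necessarily densely defined. The orthogonal projection $Q(t)$ of $\K$ onto its graph $\Gamma(t)$ is such that $Q(\cdot)k$ is progressive for every $k\in\K$.
\end{ass}

Put $\Lambda(t)x=(x,D(t)x)$, and let $\Pi(t)$ be the orthogonal projection of $H$ onto the closure of $V(t)$. An element $f\in\K$ represents the functional $\Lambda^*f:x\mapsto(f,\Lambda x)$ on $V(t)$, which depends only on $Qf$.

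\begin{ass}\label{aS}
The process $\lambda\ge1$ is progressive, and $\int_0^T\lambda\,dt<\infty$. The operators $S(t,s)\in\mathscr L(H)$, $0\le s\le t\le T$, are such that $S(t,s)x$ is $\mathscr F_t$-measurable for every $x$. For every $\omega$:
\begin{enumerate}
\item[(i)] $S(t,s)S(s,r)=S(t,r)$ for $r\le s\le t$, and $t\mapsto S(t,s)x$ is c\`adl\`ag on $[s,T]$;
\item[(ii)] for a.e. $t$, $S(t,s)\to\Pi(t)$ strongly as $s\uparrow t$;
\item[(iii)] for all $s\le t$ and $x\in H$, $S(r,s)x\in V(r)$ for a.e. $r\in[s,T]$, and \eqref{energy} holds.
\end{enumerate}
\end{ass}

These two assumptions are in force unless we are verifying them or giving a counterexample. Gronwall's lemma gives $\|S(t,s)\|^2\le\exp\int_s^t\lambda\,dr$. We may always enlarge $\lambda$.

Let $R=\iota Q$ and $\Lambda_\eps=R^*(RR^*+\eps)^{-1}$. Since $\Gamma$ is a graph, $\ker R=\Gamma^\perp$. So the self-adjoint contractions $\Lambda_\eps R=R^*R(R^*R+\eps)^{-1}$ converge strongly to $Q$ as $\eps\downarrow0$. Consequently
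\begin{equation}\label{approx}
\Lambda_\eps x\to\Lambda x\quad(x\in V(t)),\qquad
Q\iota^*\Lambda_\eps^*f\to Qf,\quad |Q\iota^*\Lambda_\eps^*f|\le|f|\quad(f\in\K).
\end{equation}
In particular, $\Lambda X$ has a progressive version if $X$ is progressive and $X(t)\in V(t)$ a.e. Let $\cX$ be the space of adapted c\`adl\`ag $H$-valued processes with $X(t)\in V(t)$ a.e. and
\[
\|X\|_T^2:=\sup_{t\le T}|X(t)|^2+\int_0^T|\Lambda X|^2dt<\infty\quad\text{a.s.}
\]
Convergence in $\cX$ means that $\|X_n-X\|_T\to0$ in probability. The space is complete because each $\Gamma(t)$ is closed.

\begin{defn}
A process $X\in\cX$ satisfies the \emph{It\^o inequality with data} $(f,G)\in M^0(\D)$ if the following process is a.s. nonincreasing:
\begin{equation}\label{ito}
|X(t)|^2+\int_0^t\big[|DX|^2-\lambda|X|^2-2(f,\Lambda X)\big]ds-2\int_0^t(X(s-),dM_G)-[M_G](t).
\end{equation}
\end{defn}

For a positive weight $w$ put
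\[
\|X\|_w^2=\E\sup_{t\le T}w|X|^2+\E\int_0^Tw\,(|DX|^2+\lambda|X|^2)\,dt .
\]

\begin{lem}\label{est}
Let $X$ satisfy the It\^o inequality with data $(f,G)$. Suppose that, for constants $\kappa\in[0,1)$, $L\ge1$ and a progressive $\chi\ge0$,
\[
2(f,\Lambda X)+|G|^2\le\kappa|DX|^2+L\lambda|X|^2+\chi,\qquad |G|^2\le L(|DX|^2+\lambda|X|^2)+\chi .
\]
Let $w(t)=w_0\exp(-c\int_0^t\lambda\,ds)$, where $c\ge L+2$ and $w_0\in(0,1]$ is $\mathscr F_0$-measurable. Then
\[
\|X\|_w^2\le C(\kappa,L)\,I,\qquad I:=\E\Big[w_0|X(0)|^2+\int_0^Tw\chi\,dt\Big].
\]
\end{lem}

\begin{proof}
Assume $I<\infty$. The product rule gives
\[
w(t)|X(t)|^2+(1-\kappa)\int_0^tw(|DX|^2+\lambda|X|^2)ds\le w_0|X(0)|^2+\int_0^tw\chi\,ds+2N_1(t)+N_2(t),
\]
with the local martingales $N_1=\int w\,(X(s-),dM_G)$ and $N_2=\int w\,(d[M_G]-|G|^2ds)$. Localizing and taking expectations bounds the integral part of $\|X\|_w^2$ by $I/(1-\kappa)$. Hence $\E\int_0^Tw|G|^2dt\le CI$ and $\E\sup|N_2|\le2CI$.

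Let $\tau_n=\inf\{t:w|X|^2>n\}$ and $Z_n=\sup_{t<\tau_n,\,t\le T}w|X|^2\le n$, with $\sup\emptyset=0$. The inequality $\E\sup|N|\le3\E\langle N\rangle^{1/2}$ yields
\[
2\E\sup_{t\le\tau_n\wedge T}|N_1|\le6\,\E\Big(Z_n\int_0^Tw|G|^2dt\Big)^{1/2}\le\tfrac12\E Z_n+CI .
\]
Thus $\E Z_n\le CI$, and we let $n\to\infty$.
\end{proof}

\begin{lem}\label{cont}
Let $X_n$ satisfy the It\^o inequality with data $(f_n,G_n)$.
\begin{enumerate}
\item[(a)] If $X_n(0)\to0$ in probability and $(Qf_n,G_n)\to0$ in $M^0(\D)$, then $X_n\to0$ in $\cX$.
\item[(b)] If $X_n\to X$ in $\cX$ and $(Qf_n,G_n)\to(Qf,G)$ in $M^0(\D)$, then $X$ satisfies the It\^o inequality with data $(f,G)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Put $\chi_n=2|Qf_n|^2+|G_n|^2$. The It\^o inequality persists when $\lambda$ is replaced by $\lambda+\chi_n$. Apply Lemma \ref{est} with $\kappa=\frac12$, $L=1$ and
\[
w_n(t)=(1+|X_n(0)|^2)^{-1}\exp\Big(-3\int_0^t(\lambda+\chi_n)ds\Big).
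\]
Since $\int_0^Tw_n\chi_ndt\le1$, we get
\[
\E\big[w_n(T)\|X_n\|_T^2\big]\le C\,\E\Big[1\wedge|X_n(0)|^2+1\wedge\int_0^T\chi_ndt\Big]\to0 .
\]
The claim follows because $w_n(T)\to\exp(-3\int_0^T\lambda\,dt)>0$ in probability.

(b) Each term of \eqref{ito} converges uniformly in $t$ in probability. For the last two terms this follows from Lenglart's inequality.
\end{proof}

The next lemma is the main step.

\begin{lem}\label{gram}
Let $\xi$ be an $\mathscr F_0$-measurable $H$-valued variable, and let $s_1,\dots,s_N\in[0,T]$ be deterministic. Let $Z_j=\int_0^\cdot h_jds+M_{G_j}$, where $h_j\in M^0(H)$ and $G_j\in M^0(\G)$ vanish on $[0,s_j]$. Put
\[
Y(t)=S(t,0)\xi+\sum_{s_j\le t}S(t,s_j)Z_j(t),\qquad (h,G)(t)=\sum_{s_j\le t}\big(S(t,s_j)h_j(t),\,S(t,s_j)G_j(t)\big).
\]
Then $Y\in\cX$, and $Y$ satisfies the It\^o inequality with data $(\iota^*h,G)$.
\end{lem}

\begin{proof}
Set $s_0=0$ and $Z_0\equiv\xi$. Let $(e_i)$ be an orthonormal basis of $H$, and let $P_n$ be the projection onto the span of $e_1,\dots,e_n$.

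\emph{Step 1.} Suppose that $\xi,h_j,G_j$ are unchanged by $P_n$. For $k=(j,i)$, $i\le n$, put
\[
v_k(t)=1_{\{t\ge s_j\}}S(t,s_j)e_i,\qquad m_k=(Z_j,e_i).
\]
Then $Y=\sum_km_kv_k\in\cX$. Let $a<a'$ be consecutive points of $\{s_0,\dots,s_N,T\}$. On $[a,a']$ only the indices with $s_j\le a$ contribute to $Y$, and we keep only these. Define the matrices
\[
\Theta_{kl}=(v_k,v_l),\qquad \Xi_{kl}(t)=\Theta_{kl}(t)+\int_a^t\big[(Dv_k,Dv_l)-\lambda(v_k,v_l)\big]ds .
\]
For every real vector $c$, the function $v=\sum c_kv_k$ satisfies $v(t)=S(t,s)v(s)$ for $a\le s\le t$. So \eqref{energy} says that $c^\top\Xi(t)c$ is nonincreasing. By polarization, the adapted c\`adl\`ag processes $\Xi$ and $\Theta$ have finite variation. Moreover $d\Xi$ is a negative semidefinite matrix measure, so $\int m^\top d\Xi\,m$ is nonincreasing.

Integration by parts for a finite variation process and a semimartingale gives
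\[
d|Y|^2=\sum_{k,l}m_k(t)m_l(t)\,d\Theta_{kl}+\sum_{k,l}\Theta_{kl}(t-)\,d(m_km_l).
\]
This form of the formula includes the common jumps. The first sum equals
\[
m^\top d\Xi\,m-(|DY|^2-\lambda|Y|^2)\,dt .
\]
The second equals $2(Y(t-),d\tilde Z)+d[\tilde Z]$, where $d\tilde Z=\sum_kv_k(t-)\,dm_k$. Since $v_k(t-)=v_k(t)$ for a.e. $t$, we have $d\tilde Z=h\,dt+dM_G$. Hence on $[a,a']$ the process \eqref{ito} has differential $m^\top d\Xi\,m\le0$.

\emph{Step 2.} In general, let $Y_n$ be built from the processes $P_nZ_j$. Its data converge to $(\iota^*h,G)$ by dominated convergence. Step 1 applies to $Y_n-Y_{n'}$, so $(Y_n)$ is Cauchy in $\cX$ by Lemma \ref{cont}(a). Since $Y_n(t)\to Y(t)$ for all $t$, Lemma \ref{cont}(b) finishes the proof.
\end{proof}

\begin{thm}[Stochastic convolution]\label{conv}
There is a unique linear map $(\xi,f,G)\mapsto\cS(\xi,f,G)\in\cX$, defined for $\mathscr F_0$-measurable $\xi$ and $(f,G)\in M^0(\D)$, with the following two properties.
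\begin{enumerate}
\item[(a)] Let $h\in M^0(H)$ and $Z=\int_0^\cdot h\,ds+M_G$. As the mesh of a deterministic partition $\pi=(t_i)$ of $[0,T]$ tends to zero, the processes
\begin{equation}\label{riem}
Y^\pi(t)=S(t,0)\xi+\sum_{t_i<t}S(t,t_i)\big(Z(t\wedge t_{i+1})-Z(t_i)\big)
\end{equation}
converge in $\cX$ to $\cS(\xi,\iota^*h,G)$.
\item[(b)] If $\xi_n\to0$ in probability and $(Qf_n,G_n)\to0$ in $M^0(\D)$, then $\cS(\xi_n,f_n,G_n)\to0$ in $\cX$.
\end{enumerate}
The process $\cS(\xi,f,G)$ starts at $S(0,0)\xi$ and satisfies the It\^o inequality with data $(f,G)$.
\end{thm}

\begin{proof}
Lemma \ref{gram} applies to $Y^\pi$. On $(t_i,t_{i+1}]$ its data are $S(t,t_i)h(t)$ and $S(t,t_i)G(t)$. By Assumption \ref{aS}(ii) and dominated convergence, they tend a.s. in $L^2(0,T)$ to $\Pi h$ and $\Pi G$. Lemma \ref{gram} also applies to $Y^\pi-Y^{\pi'}$. By Lemma \ref{cont}, $Y^\pi$ therefore converges in $\cX$, and the limit $X$ satisfies the It\^o inequality with data $(\iota^*\Pi h,\Pi G)$. We may drop $\Pi$ from the data, because $\Pi X=X$ a.e. and $[M_G]=[M_{\Pi G}]+[M_{G-\Pi G}]$. The limit is linear in $(\xi,h,G)$.

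For $f\in M^0(\K)$, let $X_\eps$ be this limit with $h=\Lambda_\eps^*f$. By \eqref{approx} and Lemma \ref{cont}, $X_\eps$ converges in $\cX$ to a process satisfying the It\^o inequality with data $(f,G)$. Call it $\cS(\xi,f,G)$. Lemma \ref{cont}(a) gives (b). It also shows that the two constructions agree when $f=\iota^*h$, which gives (a). Finally, (a), (b) and \eqref{approx} determine the map.
\end{proof}

If $S$ is deterministic and $\Pi=I$, then \eqref{riem} converges to the usual mild expression $S(t,0)\xi+\int_0^tS(t,s)\,dZ(s)$.

\section{Stochastic Evolution Equation with Jumps}

Write $G=(g,\sigma)$ and $F=(b,G)$ for the coefficients of \eqref{see}.

\begin{ass}\label{aF}
The map $F:[0,T]\times\Omega\times\K\to\D$ is measurable for the product of the progressive and Borel $\sigma$-fields, and $F(\cdot,0)\in M^0(\D)$. There are constants $\kappa\in[0,1)$ and $L\ge1$ such that, for a.e. $(t,\omega)$ and all $k,k'\in\Gamma(t)$ with $k-k'=(x,\zeta)$,
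\begin{align}
2\big(b(t,k)-b(t,k'),k-k'\big)+|G(t,k)-G(t,k')|^2&\le\kappa|\zeta|^2+\lambda(t)|x|^2,\label{mon}\\
|F(t,k)-F(t,k')|^2&\le L|\zeta|^2+\lambda(t)|x|^2.\label{lip}
\end{align}
\end{ass}

\begin{defn}
A \emph{mild solution} of \eqref{see} is a process $X\in\cX$ with $X=\cS(\xi,F(\cdot,\Lambda X))$.
\end{defn}

We also want a notion that does not refer to $\cS$. Since $V(t)$ moves, a test vector may be usable only for some times and some $\omega$.

\begin{defn}
A \emph{test} consists of $\phi\in H$, $\psi\in M^0(\K)$, an interval $[a,a']$ and an event $\Omega_0$ on which the following holds: $\phi\in V(t)$ for a.e. $t\in[a,a']$, $\int_a^{a'}|\Lambda\phi|^2dt<\infty$, and
\begin{equation}\label{test}
(S(t,s)x-x,\phi)=\int_s^t\big(\psi(r),\Lambda S(r,s)x\big)dr,\qquad a\le s\le t\le a',\ x\in H .
\end{equation}
Thus $(\psi,\Lambda x)$ stands for $\langle Ax,\phi\rangle$. Fix a family of tests. A process $X\in\cX$ with $X(0)=S(0,0)\xi$ is a \emph{weak solution} if, for each test, a.s. on $\Omega_0$,
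\begin{equation}\label{weak}
(X(t)-X(a),\phi)=\int_a^t\big[(\psi,\Lambda X)+(f,\Lambda\phi)\big]dr+(M_G(t)-M_G(a),\phi),\qquad t\in[a,a'],
\end{equation}
where $(f,G)=F(\cdot,\Lambda X)$. The family is \emph{determining} if $0$ is the only weak solution for $\xi=0$, $F=0$.
\end{defn}

The last property is a uniqueness statement for the noiseless equation $x'=A(t,\omega)x$. The following theorem is the main result.

\begin{thm}\label{main}
Suppose Assumptions \ref{aV}, \ref{aS} and \ref{aF} hold, and let $\xi$ be any $\mathscr F_0$-measurable $H$-valued variable.
\begin{enumerate}
\item[(a)] SEE \eqref{see} has exactly one mild solution $X\in\cX$.
\item[(b)] $X$ is a weak solution for every family of tests. If the family is determining, it is the only weak solution.
\item[(c)] If $\int_0^T\lambda\,dt\le\ell$ for a constant $\ell$, then
\[
\E\|X\|_T^2\le C(\kappa,L,\ell)\,\E\Big[|\xi|^2+\int_0^T|F(t,0)|^2dt\Big].
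\]
\end{enumerate}
\end{thm}

The proof rests on a continuous dependence estimate.

\begin{thm}\label{dep}
Under the same assumptions, let $X$ be a mild solution, and let $\bar X=\cS(\bar\xi,\bar d)$ for some $\bar\xi$ and $\bar d\in M^0(\D)$. Let $w(t)=w_0\exp(-5L\int_0^t\lambda\,ds)$, where $w_0\in(0,1]$ is $\mathscr F_0$-measurable. Then, with $C_0=C_0(\kappa,L)$,
\begin{equation}\label{depest}
\|X-\bar X\|_w^2\le C_0\,\E\Big[w_0|\xi-\bar\xi|^2+\int_0^Tw\,|F(t,\Lambda\bar X)-\bar d|^2dt\Big].
\end{equation}
\end{thm}

\begin{proof}
Put $Y=X-\bar X$, $(\Delta b,\Delta G)=F(\cdot,\Lambda X)-F(\cdot,\Lambda\bar X)$ and $\eta=(\eta_1,\eta_2)=F(\cdot,\Lambda\bar X)-\bar d$. By Theorem \ref{conv}, $Y$ satisfies the It\^o inequality with data $(\Delta b+\eta_1,\Delta G+\eta_2)$, and $|Y(0)|\le|\xi-\bar\xi|$. Let $\delta=(1-\kappa)/(2+2L)$ and $\chi=(1+\delta^{-1})|\eta|^2$. Young's inequality, \eqref{mon} and \eqref{lip} give
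\begin{align*}
2(\Delta b+\eta_1,\Lambda Y)+|\Delta G+\eta_2|^2
&\le\kappa|DY|^2+\lambda|Y|^2+\delta|\Lambda Y|^2+\delta|\Delta G|^2+\chi\\
&\le\tfrac{1+\kappa}2|DY|^2+3\lambda|Y|^2+\chi .
\end{align*}
Also $|\Delta G+\eta_2|^2\le2L(|DY|^2+\lambda|Y|^2)+\chi$. Now apply Lemma \ref{est} with the constants $(1+\kappa)/2$ and $3L$.
\end{proof}

Next we treat the weak formulation for coefficients that do not depend on the state.

\begin{lem}\label{lin}
For $(f,G)\in M^0(\D)$, the process $\cS(\xi,f,G)$ satisfies \eqref{weak} for every test.
\end{lem}

\begin{proof}
First take $Y=\sum m_kv_k$ as in Step 1 of Lemma \ref{gram}. For $k=(j,i)$ with $s_j\le a'$, put $a_k=a\vee s_j$ and
\[
c_k(t)=(v_k(a_k),\phi)+\int_{a_k}^t(\psi,\Lambda v_k)\,dr,\qquad t\ge a_k .
\]
This process is adapted and absolutely continuous, so $d(m_kc_k)=m_k(\psi,\Lambda v_k)\,dt+c_k\,dm_k$. By \eqref{test}, $c_k=(v_k,\phi)$ on $[a_k,a']\times\Omega_0$. If $s_j>a$, then $m_k=0$ on $[a,s_j]$. Summing over $k$ and using locality, we obtain \eqref{weak} for $Y$ and its data.

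Identity \eqref{weak} is preserved under the convergence in Lemma \ref{cont}(b). It is unaffected by replacing $(h,G)$ by $(\Pi h,\Pi G)$, by locality and because $\Pi\phi=\phi$ a.e. on $[a,a']\times\Omega_0$. These are the only operations used to construct $\cS$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Uniqueness in (a) follows from \eqref{depest}. So does (c), with $\bar X=0$ and $w_0=1$.

For existence, enlarge $\lambda$ so that $\lambda\ge|F(\cdot,0)|^2$, and take $w$ as in Theorem \ref{dep} with $w_0=(1+|\xi|^2)^{-1}$. Let
\[
\cX_w=\{X\in\cX:\|X\|_w<\infty\},\qquad \mathcal D_w=\Big\{d\in M^0(\D):\E\int_0^Tw|d|^2dt<\infty\Big\}.
\]
The space $\cX_w$ is a Banach space, by completeness of $\cX$ and Fatou's lemma. Since $\int_0^Tw\lambda\,dt\le1$, we have $F(\cdot,0)\in\mathcal D_w$. By \eqref{lip}, $X\mapsto F(\cdot,\Lambda X)$ maps $\cX_w$ into $\mathcal D_w$ with Lipschitz constant $\sqrt L$.

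For $\rho\in[0,1]$ and $d\in\mathcal D_w$, consider
\begin{equation}\label{rho}
X=\cS\big(\xi,\rho F(\cdot,\Lambda X)+d\big).
\end{equation}
As $\rho^2\le\rho$, the coefficient $\rho F+d$ satisfies Assumption \ref{aF} with the same $\kappa,L,\lambda$. Call $\rho$ solvable if \eqref{rho} has a solution in $\cX_w$ for every $d\in\mathcal D_w$. By Theorems \ref{conv} and \ref{dep}, $0$ is solvable.

Let $\rho_0$ be solvable. For $x\in\cX_w$, let $\Psi(x)$ be the solution of \eqref{rho} with parameter $\rho_0$ and free term $d+(\rho-\rho_0)F(\cdot,\Lambda x)$. By \eqref{depest},
\[
\|\Psi(x)-\Psi(x')\|_w^2\le C_0L|\rho-\rho_0|^2\|x-x'\|_w^2 .
\]
If $C_0L|\rho-\rho_0|^2\le\frac12$, then $\Psi$ has a fixed point, and $\rho$ is solvable. The step size does not depend on $\rho_0$, so $1$ is solvable. Taking $d=0$ proves (a).

By Lemma \ref{lin}, $X$ is a weak solution. Let $X'$ be any weak solution. The same lemma shows that $X'-\cS(\xi,F(\cdot,\Lambda X'))$ is a weak solution with zero data. If the family is determining, this difference vanishes. Then $X'$ is mild, and $X'=X$.
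\end{proof}

We now recover \cite[Theorem 3.1]{TM}. We read the norms in its coercivity condition as squared, and include the integrability at $0$ that its a priori estimate uses.

\begin{cor}\label{old}
Let $V\subset H\subset V^*$ be a Gelfand triple of Hilbert spaces, and let $W$ be one-dimensional. Let $A(t)\in\mathscr L(V,V^*)$ and $B(t)\in\mathscr L(V,H)$ be weakly predictable and uniformly bounded, with
\[
2\langle Ax,x\rangle+|Bx|^2\le-\alpha|x|_V^2+\lambda_0|x|^2,\qquad\alpha>0 .
\]
Let $b_0,g_0$ ($H$-valued) and $\sigma_0$ ($L^2(\nu;H)$-valued) be predictable, uniformly Lipschitz on $H$, and square integrable at $0$. Then, for each $\xi\in H$,
\[
dX=[AX+b_0(X)]dt+[BX+g_0(X)]dW+\int_E\sigma_0(e,X)\,\tilde\mu(de,dt),\qquad X(0)=\xi,
\]
has a unique variational solution in $M^2(V)$. It is c\`adl\`ag in $H$, with $\E\sup_t|X(t)|^2<\infty$.
\end{cor}

\begin{proof}
Take $K=V(t)=V$. Let $D(t)$ be the positive operator on $V$ with $|D(t)x|_V^2=\lambda_0|x|^2-2\langle A(t)x,x\rangle$. For some $C>\alpha$,
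\[
\alpha|x|_V^2+|Bx|^2\le|Dx|_V^2\le C|x|_V^2,\qquad\text{so}\qquad|Bx|^2\le(1-\alpha/C)|Dx|_V^2 .
\]
Thus $D$ is closed and boundedly invertible on $V$. The formula $Q=\Lambda(\Lambda^*\Lambda)^{-1}\Lambda^*$, with $\Lambda\in\mathscr L(V,\K)$, gives Assumption \ref{aV}.

By Lions' theorem \cite{L}, for each $\omega$, $s$ and $x\in H$, the problem $y'=Ay$, $y(s)=x$, has a unique solution $y=S(\cdot,s)x$ in $L^2(s,T;V)$. It is continuous in $H$, and $d|y|^2=2\langle Ay,y\rangle dt$. This gives (i) and (iii) of Assumption \ref{aS}. The solution is adapted, as a weak limit of Galerkin approximations. For $x\in V$, the energy estimate for $y-x$ gives $|S(t,s)x-x|^2\le C(t-s)|x|_V^2$, and (ii) follows by density.

For $k=(x,\zeta)$, put $b=(b_0(x),0)$, $g=BD^{-1}\zeta+g_0(x)$ and $\sigma=\sigma_0(x)$. By Young's inequality, Assumption \ref{aF} holds with $\kappa=1-\alpha/(2C)$ and a constant $\lambda$. Each $\phi\in V$ gives a test on $[0,T]\times\Omega$, with $\psi\in\Gamma$ defined by $(\psi,\Lambda x)=\langle Ax,\phi\rangle$. These tests are determining, by separability of $V$ and Lions' theorem, and \eqref{weak} is the variational formulation. Every variational solution in $M^2(V)$ has a c\`adl\`ag version \cite{GK}, and hence lies in $\cX$. Theorem \ref{main} now applies.
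\end{proof}

The restriction $\kappa<1$ is needed, for a classical reason. On the circle, the equation $dX=\frac12\partial_z^2X\,dt+\partial_zX\,dW$ has $\kappa=1$. Its solution $\xi(\cdot+W(t))$ has infinite energy when $\xi\notin H^1$.

The role of \eqref{energy} is more delicate. For deterministic strongly continuous families, the convolution exists at each fixed time without any contractivity. For adapted families this fails, however close their bound is to $1$.

\begin{prop}
For each $\eps>0$ there are a Hilbert space $H$, a vector $g\in H$ and predictable operators $A(t)$, generating an adapted strongly continuous evolution family with $\|S(t,s)\|\le1+\eps$, such that $dX=AX\,dt+g\,dW$, $X(0)=0$, has no $H$-valued weak solution.
\end{prop}

\begin{proof}
Let $W$ be one-dimensional, $Y_n(t)=\int_0^te^{-n^2(t-r)}dW(r)$ and $H=\ell^2(\mathbb N;\R^2)$. Take $g=(n^{-1},0)_{n\ge1}$, and let $A(t)$ act on the $n$th block by
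\[
(y,z)\mapsto\big(-n^2y,\ \eps n^2\operatorname{sgn}(Y_n(t))\,y\big).
\]
On this block $S(t,s)(y,z)=(e^{-n^2(t-s)}y,\,z+\gamma y)$, where $|\gamma|\le\eps\int_s^tn^2e^{-n^2(r-s)}dr\le\eps$. So $S$ is adapted, bounded by $1+\eps$, and strongly continuous.

Testing a solution against the coordinate vectors gives $y_n=Y_n/n$ and $z_n(t)=\eps n\int_0^t|Y_n|\,dr$. The variable $nY_n(r)$ is centered Gaussian with variance $(1-e^{-2n^2r})/2$. Hence $\E z_n(t)\to\eps t/\sqrt\pi$ and $\E z_n(t)^2\le\eps^2t^2/2$. If $X(t)\in H$ a.s., then $z_n(t)\to0$ a.s., and so in $L^1$ by uniform integrability. This is impossible for $t>0$.
\end{proof}

\section{Formulation of the Optimal Control Problem}

Let $\mathscr U$ be a nonempty closed convex subset of a Hilbert space $U$. The admissible controls are the $\mathscr U$-valued elements of $M^2(U)$. The coefficient $F(t,k,u)$ now also depends on $u\in\mathscr U$.

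\begin{ass}\label{aC}
\begin{enumerate}
\item[(i)] Assumptions \ref{aV} and \ref{aS} hold with a constant $\lambda$, and $\E|\xi|^2<\infty$. Assumption \ref{aF} holds for each $u$, with constants and exceptional set independent of $u$.
\item[(ii)] $F(t,k,u)$ and the real function $l(t,k,u)$ are jointly progressive and Borel measurable. The real function $\Phi(x)$ is $\mathscr F_T\otimes\mathscr B(H)$-measurable. For some $u_0\in\mathscr U$, $F(\cdot,0,u_0)\in M^2(\D)$, and $l(\cdot,0,u_0)$ and $\Phi(0)$ are integrable.
\item[(iii)] $F$ and $l$ are G\^ateaux differentiable in $(k,u)$, and $\Phi$ in $x$, with strongly measurable derivatives. The derivatives $F_k,F_u$ are uniformly bounded, $|l_k|+|l_u|\le C(1+|k|+|u|)$, and $|\Phi_x|\le C(1+|x|)$.
\end{enumerate}
\end{ass}

This assumption is in force in Sections 4--7. By Theorem \ref{main}, each admissible $u$ has a unique state $X^u=\cS(\xi,F(\cdot,\Lambda X^u,u))$, and $\E\|X^u\|_T^2<\infty$. The problem is to minimize the finite cost
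\[
J(u)=\E\Big[\int_0^Tl(t,\Lambda X^u,u)\,dt+\Phi(X^u(T))\Big].
\]

\section{The Adjoint Equation}

Fix an admissible pair $(\bar u,\bar X)$. A bar on a coefficient denotes evaluation along this pair. For $\mathbf p\in\D$, define the Hamiltonian
\[
\cH(t,k,u,\mathbf p)=(F(t,k,u),\mathbf p)+l(t,k,u).
\]
With $\mathbf p=(\Lambda p,q,r)$, the adjoint equation is formally
\[
dp=-[A^*p+\Lambda^*\bar\cH_k]\,dt+q\,dW+\int_Er\,\tilde\mu(de,dt),\qquad p(T)=\bar\Phi_x .
\]
We interpret it by transposition. Writing $Y_d=\cS(0,d)$, we require
\begin{equation}\label{adj}
\E\int_0^T(\mathbf p,d)\,dt=\E(\bar\Phi_x,Y_d(T))+\E\int_0^T(\bar\cH_k,\Lambda Y_d)\,dt\qquad\text{for all }d\in M^2(\D).
\end{equation}

\begin{lem}
Exactly one $\mathbf p\in M^2(\D)$ satisfies \eqref{adj}. It has the form $(\Lambda p,q,r)$ with $p(t)\in V(t)$ a.e.
\end{lem}

\begin{proof}
By Theorem \ref{main}(c), $\mathcal Td=\bar F_k\Lambda Y_d$ defines a bounded operator on $M^2(\D)$. Passing to the limit in difference quotients along $\Gamma(t)$ shows that $k\mapsto\bar F_kk$ satisfies \eqref{mon} and \eqref{lip}. The solutions of $d-\mathcal Td=d_0$ correspond bijectively, through $d=\bar F_k\Lambda Y+d_0$, to the solutions of $Y=\cS(0,\bar F_k\Lambda Y+d_0)$. By Theorem \ref{main}, $I-\mathcal T$ is therefore boundedly invertible. Since $\bar\cH_k=\bar F_k^*\mathbf p+\bar l_k$, \eqref{adj} is equivalent to
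\begin{equation}\label{adj2}
\E\int_0^T(\mathbf p,d-\mathcal Td)\,dt=\E(\bar\Phi_x,Y_d(T))+\E\int_0^T(\bar l_k,\Lambda Y_d)\,dt .
\end{equation}
The right side is a bounded functional of $d$, so the Riesz theorem gives a unique $\mathbf p$. For $d=(f-Qf,0)$ we have $Y_d=0$. Hence the first component of $\mathbf p$ lies in $\Gamma(t)$.
\end{proof}

\section{Stochastic Maximum Principle}

\begin{thm}\label{smp}
Under Assumption \ref{aC}, if $(\bar u,\bar X)$ is optimal, then for a.e. $(t,\omega)$
\begin{equation}\label{min}
\big(\cH_u(t,\Lambda\bar X(t),\bar u(t),\mathbf p(t)),\,v-\bar u(t)\big)\ge0\qquad\text{for all }v\in\mathscr U .
\end{equation}
\end{thm}

\begin{proof}
Let $u$ be admissible and $u^\eps=\bar u+\eps(u-\bar u)$. Put $d=(I-\mathcal T)^{-1}\bar F_u(u-\bar u)$ and $Y=Y_d$. Then $d=\bar F_k\Lambda Y+\bar F_u(u-\bar u)$ and $\bar X+\eps Y=\cS(\xi,\bar F+\eps d)$. Theorem \ref{dep} and dominated convergence give
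\[
\E\|X^{u^\eps}-\bar X-\eps Y\|_T^2\le C\,\E\int_0^T|F(t,\Lambda\bar X+\eps\Lambda Y,u^\eps)-\bar F-\eps d|^2dt=o(\eps^2).
\]
By the bounds on $l_k$ and $\Phi_x$, replacing $X^{u^\eps}$ by $\bar X+\eps Y$ changes the cost by $o(\eps)$. Dominated convergence and \eqref{adj2} now yield
\begin{align*}
0\le\lim_{\eps\downarrow0}\frac{J(u^\eps)-J(\bar u)}\eps
&=\E(\bar\Phi_x,Y(T))+\E\int_0^T\big[(\bar l_k,\Lambda Y)+(\bar l_u,u-\bar u)\big]dt\\
&=\E\int_0^T(\bar\cH_u,u-\bar u)\,dt .
\end{align*}
For $v$ in a countable dense subset of $\mathscr U$, take $u=v$ where $(\bar\cH_u,v-\bar u)<0$ and $u=\bar u$ elsewhere. This proves \eqref{min}.
\end{proof}

\section{Verification Theorem}

\begin{thm}\label{ver}
Under Assumption \ref{aC}, let an admissible pair $(\bar u,\bar X)$ and its adjoint process satisfy \eqref{min}. If $\Phi$ and $(k,u)\mapsto\cH(t,k,u,\mathbf p(t))$ are convex, then $\bar u$ is optimal.
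\end{thm}

\begin{proof}
For any admissible pair $(u,X)$ we have $X-\bar X=Y_d$, with $d=F(\cdot,\Lambda X,u)-\bar F$. We use in turn the convexity of $\Phi$, identity \eqref{adj}, the convexity of $\cH$, and \eqref{min}:
\begin{align*}
J(u)-J(\bar u)&\ge\E\int_0^T[l(t,\Lambda X,u)-\bar l\,]\,dt+\E(\bar\Phi_x,Y_d(T))\\
&=\E\int_0^T\big[\cH(t,\Lambda X,u,\mathbf p)-\bar\cH-(\bar\cH_k,\Lambda X-\Lambda\bar X)\big]dt\\
&\ge\E\int_0^T(\bar\cH_u,u-\bar u)\,dt\ge0 .\qedhere
\end{align*}
\end{proof}

\section{Application}

Let $W$ be one-dimensional, and let $O(\omega)\subset[0,T]\times\R^n$ be relatively open, with time slices $O_t$. We assume only that $O$ is \emph{adapted}: $\{C\subset O\}\in\mathscr F_t$ for each compact $C\subset[0,t]\times\R^n$. Examples are $\{z_1>W(t)\}$ and $\{z_1>\mu(E_0\times(0,t])\}$ with $\nu(E_0)<\infty$. Consider
\begin{equation}\label{spde}
\left\{\begin{aligned}
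dy={}&[\operatorname{div}\mathsf a(y,\nabla y)+\mathsf c(y,\nabla y)+u]\,dt+[\mathsf g(y,\nabla y)+u]\,dW\\
&+\int_E[\mathsf s(e,y,\nabla y)+\gamma(e)u]\,\tilde\mu(de,dt)\quad\text{in }O,\\
y={}&0\ \text{ outside }O,\qquad y(0)=\xi\in L^2(O_0),
\end{aligned}\right.
\end{equation}
where $\gamma\in L^2(\nu)$ and $\xi$ is $\mathscr F_0$-measurable with $\E|\xi|^2<\infty$.

\begin{ass}\label{aP}
The functions $\mathsf a,\mathsf c,\mathsf g,\mathsf s$ of $(t,\omega,z,y,\zeta)$ take values in $\R^n,\R,\R,L^2(\nu)$. They are jointly progressive and Borel measurable, uniformly Lipschitz in $(y,\zeta)$, and square integrable in $(t,\omega,z)$ at $(y,\zeta)=0$. For some $\theta\in(0,1]$,
\[
2\Delta\mathsf a\cdot(\zeta-\zeta')-|\Delta\mathsf g|^2-|\Delta\mathsf s|_{L^2(\nu)}^2\ge\theta|\zeta-\zeta'|^2,
\]
where $\Delta$ denotes the difference of the values at $(y,\zeta)$ and $(y,\zeta')$.
\end{ass}

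Take $H=L^2(\R^n)$, $K=L^2(\R^n;\R^n)$, $D=\nabla$ and $V(t)=H_0^1(O_t)$, with functions extended by zero. Then $\Pi(t)$ is multiplication by $1_{O_t}$. The boundary condition is imposed through the killed heat flow. With a Brownian motion $\beta$ in $\R^n$ on an auxiliary space, put
\begin{equation}\label{kill}
(S(t,s)x)(z)=\E'\big[x(z+\beta_s-\beta_t)\,;\ (r,z+\beta_r-\beta_t)\in O\text{ for all }r\in[s,t]\big].
\end{equation}

\begin{lem}\label{dom}
Assumptions \ref{aV} and \ref{aS} hold with $\lambda=1$. Each $\phi\in C_c^\infty(\R^n)$ and each interval $[a,a']$ give a test, with $\psi=(0,-\frac12\nabla\phi)$ and $\Omega_0=\{[a,a']\times\operatorname{supp}\phi\subset O\}$.
\end{lem}

\begin{proof}
\emph{Measurability.} Fix $t$ and a countable base of relatively compact open subsets of $[0,t]\times\R^n$. A compact subset of $[0,t]\times\R^n$ lies in $O$ exactly when it is covered by finitely many base sets whose closures lie in $O$. Hence $S(t,s)x$ is $\mathscr F_t$-measurable, and $1_{\{\operatorname{supp}\phi\subset O_t\}}$ is progressive. Choose $(\phi_j)\subset C_c^\infty(\R^n)$ such that those supported in any given open set are dense in its $H_0^1$. Gram--Schmidt orthogonalization of $1_{\{\operatorname{supp}\phi_j\subset O_t\}}(\phi_j,\nabla\phi_j)$ gives Assumption \ref{aV}.

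\emph{Continuity.} The evolution law follows from the independence of the increments of $\beta$. Let $\tau_ax=x(\cdot-a)$, and let $B_{s,t}$ be the set of $z$ with $(r,z+\beta_r)\in O$ for all $r\in[s,t]$. Then
\[
S(t,s)x=\E'\big[\tau_{\beta_t}1_{B_{s,t}}\tau_{-\beta_s}x\big].
\]
The function $1_{B_{s,t}}(z)$ is nonincreasing in $t$. Since $O$ is open, it is right-continuous in $t$ and tends to $1_{B_{t,t}}(z)$ as $s\uparrow t$. Dominated convergence gives (i) and (ii).

\emph{Energy.} Fix $\omega,s,x$. Choose increasing compact sets $C_m\subset O$ that eventually contain each compact subset of $O$, and put $c_m=1\wedge\operatorname{dist}(\cdot,C_m)$. The solution of
\[
\partial_ty_{m,j}=\tfrac12\operatorname{div}\nabla y_{m,j}-jc_my_{m,j}\ \text{ on }\R^n,\qquad y_{m,j}(s)=x,
\]
satisfies $|y_{m,j}(t)|^2+\int_s^t|\nabla y_{m,j}|^2dr\le|x|^2$. Let $y_m(t)$ be given by \eqref{kill} with $C_m$ in place of $O$. For $t>s$, the Feynman--Kac formula and dominated convergence show that $y_{m,j}(t)\to y_m(t)$ in $H$ as $j\to\infty$, and $y_m(t)\to S(t,s)x$ as $m\to\infty$.

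By Fatou's lemma and lower semicontinuity, $y_m$ satisfies the same inequality. For a.e. $r$, the function $y_m(r)$ thus lies in $H^1$ and has compact support in $O_r$, so it belongs to $V(r)$. A second use of Fatou's lemma, with the weak closedness of $V(r)$ in $H^1$, gives (iii).

Finally, on $\Omega_0$ we have $c_m\phi=0$ on $[a,a']$ for large $m$. For $a\le s\le t\le a'$, this gives $(y_{m,j}(t)-x,\phi)=\frac12\int_s^t(y_{m,j},\operatorname{div}\nabla\phi)\,dr$. Passing to the two limits proves \eqref{test}.
\end{proof}

For $k=(y,\zeta)\in\K$, set
\[
b=\big(\mathsf c(y,\zeta)+u,\ \tfrac12\zeta-\mathsf a(y,\zeta)\big),\qquad G=\big(\mathsf g(y,\zeta)+u,\ \mathsf s(y,\zeta)+\gamma u\big).
\]
A mild solution of \eqref{spde} means a mild solution of \eqref{see} with these coefficients and the family \eqref{kill}.

\begin{thm}\label{appl}
Let $O$ be an adapted open set, let Assumption \ref{aP} hold, and let $u\in M^2(H)$. Then \eqref{spde} has a unique mild solution. It is c\`adl\`ag in $L^2(\R^n)$, belongs to $H_0^1(O_t)$ for a.e. $(t,\omega)$, and satisfies $\E\|y\|_T^2<\infty$. It solves the equation in $O$ in the sense of distributions, that is, for the tests of Lemma \ref{dom}. If $O_t$ is nonincreasing in $t$, it is the only distributional solution in $\cX$.
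\end{thm}

\begin{proof}
Condition \eqref{lip} is immediate. The left side of \eqref{mon} is at most $(1-\theta)|\zeta|^2+C|x|(|x|+|\zeta|)$. So \eqref{mon} holds with $\kappa=1-\theta/2$ and a constant $\lambda$, and Theorem \ref{main} applies. In \eqref{weak} the two terms $\pm\frac12(\nabla y,\nabla\phi)$ cancel, which leaves the distributional form of \eqref{spde}.

It remains to show that the tests are determining when $O_t$ is nonincreasing. Let $y$ be a weak solution with zero data, extended by zero to $t<0$. Use the functions $\phi_j$ on intervals $[0,t']$ with $t'$ rational. By openness and density, a.s.,
\[
(y(t)-y(s),\phi)=-\tfrac12\int_s^t(\nabla y(r),\nabla\phi)\,dr\qquad\text{for all }s\le t<T,\ \phi\in V(t).
\]
Taking $\phi=y(t)$ gives, for a.e. $t$,
\[
|y(t)|^2-|y(t-h)|^2\le2(y(t)-y(t-h),y(t))=-\int_{t-h}^t(\nabla y(r),\nabla y(t))\,dr .
\]
Divide by $h$, integrate over $(0,t_0)$, and let $h\downarrow0$. We obtain $|y(t_0-)|^2\le-\int_0^{t_0}|\nabla y|^2dt$, so $y=0$ on $[0,T)$. Since $O$ is open and nonincreasing, the tests on $[0,T]$ also give $y(T)=0$ in $O_T$. Outside $O_T$ this is the boundary condition in \eqref{spde}, which the mild solution satisfies at every time by \eqref{riem} and \eqref{kill}. The argument for Theorem \ref{main}(b) now gives uniqueness.
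\end{proof}

For general $O$, we claim uniqueness only among mild solutions.

Finally, take $\mathscr U=U=H$ and $J(u)=\E\big[|y(T)|^2+\int_0^T(|y|^2+|u|^2)\,dt\big]$. If the coefficients are also $C^1$ in $(y,\zeta)$, then Assumption \ref{aC} holds. By Theorem \ref{smp}, every optimal control satisfies
\[
\bar u(t)=-\frac12\Big[p(t)+q(t)+\int_E\gamma(e)\,r(t,e)\,\nu(de)\Big].
\]
If the coefficients are affine in $(y,\zeta)$, Theorem \ref{ver} shows that this condition is also sufficient. For $O=[0,T]\times\R^n$, $\nu(E)<\infty$ and $\gamma=1$, it is the formula of \cite[Section 8]{TM}.

\end{document}
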